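# How Many Processes Are Needed in Networks with Shared Test-Free Counters?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identical finite-state processes share counters that start at zero and can be incremented and decremented, but not tested. Roupin and Sangnier decide in polynomial time whether some number of processes can bring one process, or all of them, to a final state. We ask how well the least such number can be approximated. For both objectives, every constant ratio is PSPACE-hard. For the first, a ratio linear in the size of the protocol is achievable in polynomial time. For the second, we obtain an equivalence with lattice reduction: a polynomial ratio, together with the edge counts of a witnessing run, is achievable in polynomial time if and only if shortest lattice vectors can be approximated within a polynomial factor in polynomial time. The method extends to Petri nets with unary arc weights, where reachability is Ackermann-complete. For nets of size $N$, telling "$x$ reaches $y$" from "$mx$ reaches $my$ for no $1\le m\le 8N^3$" is a promise problem in NP ∩ coNP.

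## 1 Introduction

*One process versus many.* Since the work of German and Sistla [8], it has been known that a network with arbitrarily many identical participants can be easier to analyze than a network of a given size. Roupin and Sangnier [16] exhibit a wide gap of this kind for processes sharing counters without zero-tests, a model of semaphores initialized to zero. With a single process, reaching the final state is EXPSPACE-complete. When the number of processes is left free, one can decide in polynomial time whether one process can get there (REACH), and whether all can (SYNCHRO).

*Counting the processes.* These algorithms do not tell a behavior that occurs with three processes from one that needs $2^{100}$. Computing the least sufficient number is EXPSPACE-hard, since it reveals whether one process suffices. We therefore ask whether this number can be approximated. In other words, by what factor must the network be allowed to grow before its analysis becomes easy?

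*Our contributions.* No constant factor is enough unless P = PSPACE. For REACH, a linear factor is enough. For SYNCHRO, although the decision problem is in polynomial time, divisibility constraints remain at every polynomial factor. Their difficulty is that of finding short lattice vectors. The table summarizes our results for zero-test free protocols of size $S$.

| Ratio | REACH | SYNCHRO |
|---|---|---|
| Any constant | PSPACE-hard [Thm. 4] | PSPACE-hard [Thm. 4] |
| $S^{o(1/\log\log S)}$ | Not in polynomial time, unless PSPACE has subexponential algorithms [Thm. 4] | Same [Thm. 4] |
| Some $O(S)$ | Polynomial time [Thm. 10] | Gap problem in NP [Thm. 17] |
| Some $O(S^3)$ | Polynomial time | Gap problem in NP ∩ coNP [Thm. 17] |
| Some polynomial | Polynomial time | With edge counts, equivalent to polynomial-factor SVP [Thm. 17] |

The upper bounds for SYNCHRO come from results on arbitrary Petri nets with unary weights. If $x$ reaches $y$, possibly only by runs of Ackermannian length, then linearly many copies of $x$ reach as many copies of $y$ by a run of at most exponential length (Theorem 12). With cubically many copies, both answers to the gap problem have short certificates (Theorem 15).

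*Link with continuous Petri nets.* The closest work concerns the question whether $mx$ reaches $my$ for some unrestricted $m\ge1$. Fraca and Haddad [7] characterize this by the state equation together with a forward and a backward firing condition. Balasubramanian, Esparza and Raskin [1] derive an exponential bound on $m$. They build a run in three phases: stock the places, perform the main part of the run, and remove the stock. We keep this plan. Their conditions are invariant under scaling, however, so they do not locate the least $m$. We use a firing condition that is sensitive to scale and in which the costs of stocking different places add up rather than multiply.

Our rounding lemma is an elementary relative of the Steinitz lemma, which is used to reorder runs in [3]. Approximation of minimum initial markings was studied in [17] for a different problem, where the firing counts are prescribed. Other borrowed ideas are credited where they appear.

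## 2 Networks with shared counters

### 2.1 Preliminaries

We write $v[i]$ for a coordinate of a vector, $e_i$ for a unit vector, and $\|v\|$ for the Euclidean norm. Inequalities and floors are taken coordinatewise.

A *Petri net* consists of a nonempty set $P$ of places, a set $T$ of transitions, and matrices $\mathit{Pre},\mathit{Post}\in\mathbb N^{P\times T}$. We let $C=\mathit{Post}-\mathit{Pre}$. A transition $t$ can fire from a marking $x\in\mathbb N^P$ if $x\ge \mathit{Pre}\,e_t$, and it leads to $x+Ce_t$. We write $x\to^*y$ for reachability. The *Parikh image* of a run counts the occurrences of each transition. A place $p$ is an *input* of $t$ if $\mathit{Pre}[p,t]>0$, an *output* if $\mathit{Post}[p,t]>0$, and *adjacent* to $t$ in either case. We set
$$d_p=\sum_{t\in T}\big(\mathit{Pre}[p,t]+\mathit{Post}[p,t]\big),\qquad D=\sum_{p\in P}d_p .$$
The *size* of the net is $N=|P|+|T|+D$. Arc weights are thus counted in unary, whereas markings are written in binary.

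We use the following standard facts [18]. Linear programs, and systems of linear equations over $\mathbb Z$, are solvable in polynomial time. A feasible linear or integer linear program has a solution of polynomial bit size.

### 2.2 Counter protocols

We consider only the zero-test free protocols of [16]. With unrestricted zero-tests, even the existence of a sufficient number of processes is undecidable [16].

**Definition 1.** A *protocol* is a tuple $\mathtt{Pr}=(Q,k,q_{in},q_f,E)$ with a finite set of states $Q$, a number $k$ of counters, distinct states $q_{in},q_f\in Q$, and a set $E$ of edges $(q,a,q')$. The action $a$ is $\tau$, $\mathtt{inc}(c)$ or $\mathtt{dec}(c)$ for a counter $c$. The size of $\mathtt{Pr}$ is $S=|Q|+k+|E|$.

Initially, $n\ge1$ processes are in $q_{in}$ and the shared counters are $0$. At each step one process takes an edge and performs its action. A decrement requires a positive counter, and $\tau$ has no effect.

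Up to the identities of the processes, this is a Petri net started in $n e_{q_{in}}$. It has one place per state, one place per counter, and one transition per edge. In this net $D\le 3|E|$.

### 2.3 Approximation problems and known results

Let $n_\exists$ be the least $n$ for which some run puts a process in $q_f$. Let $n_\forall$ be the least $n$ for which some run *synchronizes*, that is, ends with all processes in $q_f$. Final counter values are unconstrained. Either number may be $\infty$, and $n_\exists\le n_\forall$. Finiteness of each is decidable in polynomial time [16]. Whether it equals $1$ is EXPSPACE-complete, by the results of Lipton and Rackoff recalled in [16].

An algorithm *approximates* one of these numbers *within ratio $r$* if it returns a sufficient number of processes that is at most $r$ times the least one, and returns $\infty$ when there is none. It does so *with edge counts* if it also returns, in binary, how often each edge is taken in a successful run with the returned number of processes.

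## 3 Hardness for small ratios

We build protocols in which either one process succeeds or fewer than $2^j$ cannot. The undecidability proof of [16] uses zero-tests to make all processes agree on each simulated step. We have no tests, but a *negative instance* can play their role. If it cannot be crossed by fewer than $m$ processes, then among fewer than $2m$ processes, a step guarded by it needs a majority. We thus substitute the instance into itself, as in self-improvement proofs of inapproximability [11].

A *flip system* has Boolean variables, two valuations $v_{in}$ and $v_f$, and a set of rules. A rule $\rho$ consists of two partial valuations $\mathit{pre}(\rho)$ and $\mathit{post}(\rho)$ that have the same domain and differ on exactly one variable. It flips this variable in any valuation extending $\mathit{pre}(\rho)$. The system is *positive* if $v_f$ is reachable from $v_{in}$, and *negative* otherwise. Deciding positivity is PSPACE-hard, since it includes configuration-to-configuration reachability in nondeterministic constraint logic on graphs of degree three [10].

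**Definition 2.** A *gate* is a Petri net with a distinguished transition $\mathit{in}$ without inputs and a distinguished transition $\mathit{out}$ without outputs. Its runs start from the empty marking. Its *load* is $\#\mathit{in}-\#\mathit{out}$, where $\#$ counts occurrences so far.

- The gate is *open* if some run starts with $\mathit{in}$, ends with $\mathit{out}$ in the empty marking, and contains no other occurrence of these two transitions.
- It is *$m$-closed* if, in every run, the $i$-th $\mathit{out}$ (whenever it exists) comes after the $i$-th $\mathit{in}$, and the load is at least $m$ at some moment between them.

Let $G_0$ have a single place, to which $\mathit{in}$ adds a token and from which $\mathit{out}$ removes one. This gate is open and $1$-closed.

Fix a flip system. Add two special rules: $\mathit{start}$, with $\mathit{pre}=\emptyset$ and $\mathit{post}=v_{in}$, and $\mathit{stop}$, with $\mathit{pre}=v_f$ and $\mathit{post}=\emptyset$. From a gate $G$ we build a gate $F(G)$. It has a place $(X,b)$ for each variable $X$ and value $b$, and a separate copy of $G$ for each rule $\rho$, special or not. In this copy, $\mathit{in}^\rho$ additionally consumes a token from each place of $\mathit{pre}(\rho)$, and $\mathit{out}^\rho$ produces a token in each place of $\mathit{post}(\rho)$. The distinguished transitions of $F(G)$ are $\mathit{in}^{\mathit{start}}$ and $\mathit{out}^{\mathit{stop}}$.

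**Lemma 3.** *If the flip system is positive and $G$ is open, then $F(G)$ is open. If it is negative and $G$ is $m$-closed, then $F(G)$ is $2m$-closed.*

*Proof.* For the first claim, cross the copy for $\mathit{start}$, then the copies for a sequence of rules leading from $v_{in}$ to $v_f$, then the copy for $\mathit{stop}$.

For the second, fix a run of $F(G)$. Its projection on each copy is a run of $G$. The $i$-th *visit* to $\rho$ lasts from the $i$-th $\mathit{in}^\rho$ until the $i$-th $\mathit{out}^\rho$. Call an occurrence of $\mathit{in}^\rho$ *crowded* if, just after it, at least $m$ visits to $\rho$ are in progress. A visit is *pending* until the first crowded $\mathit{in}^\rho$ at or after its beginning, and *served* from then on. Since $G$ is $m$-closed, a visit can end only after being served.

Define the weight $w(X,b)$ as the sum of three numbers:

- the tokens in $(X,b)$;
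- the pending visits to rules $\rho$ with $(X,b)\in\mathit{pre}(\rho)$;
- the served visits in progress to rules $\rho$ with $(X,b)\in \mathit{post}(\rho)$.

Weights change only at a crowded $\mathit{in}^\rho$, where each newly served visit moves its contribution from $\mathit{pre}(\rho)$ to $\mathit{post}(\rho)$. Just after such a step,
$$w(X,b)\ge m\quad\text{for all }(X,b)\in\mathit{post}(\rho).\tag{1}$$

Let $A$ and $B$ count the visits served so far to $\mathit{start}$ and to $\mathit{stop}$, including those that have ended. For every $X$ we have $w(X,0)+w(X,1)=A-B$. Hence $\#\mathit{out}\le B\le A\le\#\mathit{in}$ in $F(G)$, and
$$\text{load of }F(G)\ \ge\ w(X,0)+w(X,1)+(B-\#\mathit{out}).\tag{2}$$

Suppose the $i$-th $\mathit{out}$ of $F(G)$ occurs. Then $A$ first becomes at least $i$ at a crowded $\mathit{in}^{\mathit{start}}$, say at step $\theta$, which is no earlier than the $i$-th $\mathit{in}$. Later, but before the $i$-th $\mathit{out}$, the number $B$ becomes at least $i$ at a crowded $\mathit{in}^{\mathit{stop}}$. Let $\theta'$ be the first crowded $\mathit{in}^{\mathit{stop}}$ after $\theta$. Assume for a contradiction that the load stays below $2m$ between $\theta$ and $\theta'$. By (2), each variable then has at most one value of weight at least $m$.

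We claim that, throughout this interval, there is a valuation $v$ reachable from $v_{in}$ with $w(X,v(X))\ge m$ for all $X$. After any crowded $\mathit{in}^{\mathit{start}}$, we take $v=v_{in}$ by (1). Consider a crowded $\mathit{in}^\rho$ for an ordinary rule flipping $Y$. Only the weights of $Y$ change. By (1) and uniqueness, $v$ agrees with $\mathit{pre}(\rho)$ on the other variables of the rule. Giving $Y$ its value in $\mathit{post}(\rho)$ therefore either leaves $v$ unchanged or applies $\rho$ to it. This proves the claim.

The system is negative, so just before $\theta'$ some $X$ satisfies $v(X)\ne v_f(X)$. Let $\kappa$ be the number of visits that become served at $\theta'$. Just before this step, $w(X,v_f(X))\ge\kappa$. As the step is crowded, at least $m-\kappa$ visits to $\mathit{stop}$ in progress are already served, so $B-\#\mathit{out}\ge m-\kappa$. By (2), the load is at least $m+\kappa+(m-\kappa)=2m$, a contradiction. ∎

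Let $G_j=F^j(G_0)$. If the flip system has size $s\ge2$, then $G_j$ can be built in time $s^{O(j)}$ for $j\ge1$.

We turn $G_j$ into a protocol with one counter per place and an extra counter $c_0$. An edge labeled $\mathtt{inc}(c_0)$ leads from $q_{in}$ to a state $q$. Each transition becomes a path from $q$ that first decrements its inputs and then increments its outputs. The path for $\mathit{in}$ begins with $\mathtt{dec}(c_0)$. The path for $\mathit{out}$ ends in $q_f$, and all the others return to $q$.

If $G_j$ is open, a single process reaches $q_f$. Conversely, any $n$-process run yields a run of $G_j$: fire each transition when its path performs its last decrement. This is legal because it only delays consumption and advances production. In that run $\mathit{in}$ fires at most $n$ times. By Lemma 3, a positive system thus gives $n_\exists=n_\forall=1$, and a negative one gives $n_\forall\ge n_\exists\ge 2^j$.

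**Theorem 4.** *For each of $n_\exists$ and $n_\forall$, approximation within any constant ratio is PSPACE-hard. A polynomial-time approximation within ratio $S^{o(1/\log\log S)}$ would imply $\mathrm{PSPACE}\subseteq\bigcap_{\varepsilon>0}\mathrm{DTIME}(2^{n^\varepsilon})$.*

*Proof.* For the first claim, take $j$ constant. For the second, fix $\delta>0$, take $j=\lceil s^\delta\rceil$, and pad the protocol to size $S=s^{cj}$ for a suitable constant $c$. Since $\log\log S\ge\delta\log s$, we have
$$2^j=S^{1/(c\log s)}\ge S^{\delta/(c\log\log S)}.$$
This exceeds the ratio for large $s$. Positivity is then decidable in time $2^{O(s^\delta\log s)}$, for every $\delta>0$. ∎

## 4 Useful tools

We fix a Petri net. We first show that a fractional execution can be rounded to a run, provided each place $p$ that it needs holds a stock of $d_p$ tokens. This stock does not depend on the length of the execution. We use the following inequality, valid for all $g\in[0,1]^T$:
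$$(Cg)[p]\ \le\ \sum_t\mathit{Post}[p,t]\ =\ d_p-\sum_t\mathit{Pre}[p,t].\tag{3}$$

**Lemma 5.** *Let $x$ be a marking and let $0=w_0\le w_1\le\dots\le w_\ell$ be vectors of $\mathbb Q^T$. Assume that, whenever $w_i[t]>w_{i-1}[t]$ and $p$ is an input of $t$, both $(x+Cw_{i-1})[p]$ and $(x+Cw_i)[p]$ are at least $d_p$. Then some run from $x$ has Parikh image $\lfloor w_\ell\rfloor$.*

*Proof.* Interpolate the vectors linearly to obtain $w(\theta)$ for $0\le\theta\le\ell$. For $1\le a\le\lfloor w_\ell[t]\rfloor$, schedule the $a$-th occurrence of $t$ at the least $\theta$ with $w(\theta)[t]=a$. Break ties arbitrarily.

Consider an occurrence of $t$ scheduled at $\theta$, and an input $p$ of $t$. The time $\theta$ lies on a segment along which coordinate $t$ increases, so $(x+Cw(\theta))[p]\ge d_p$. The Parikh image $f$ of the preceding occurrences satisfies $w(\theta)-f\in[0,1]^T$. By (3), $(x+Cf)[p]\ge\mathit{Pre}[p,t]$. Hence $t$ can fire. ∎

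The next definition describes how to obtain the stock, one place at a time.

**Definition 6.** A *ladder from $x$* is a sequence of *rungs* $(p_1,u_1),\dots,(p_\ell,u_\ell)$, with distinct places $p_i$ and vectors $u_i\in\mathbb Q_{\ge0}^T$, such that for all $i$:

1. $x+Cu_i\ge e_{p_i}$;
2. $u_i[t]=0$ unless all inputs of $t$ belong to $\{p_1,\dots,p_{i-1}\}$.

Its *total* is $\hat u=\sum_i2d_{p_i}u_i$. A *backward ladder* is a ladder in the net obtained by exchanging $\mathit{Pre}$ and $\mathit{Post}$.

Each rung starts again from $x$. It may fire transitions fractionally, but it must deliver a whole token.

**Lemma 7.** *Let $\sigma$ be a run from $x$ to $y$ with Parikh image $z$. There are a ladder from $x$ and a backward ladder from $y$, with integer vectors bounded by $z$, that both contain every place marked at some point of $\sigma$. In particular, they contain every place adjacent to a transition of $\sigma$.*

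*Proof.* Order these places by the first moment at which they are marked. Let $u_i$ be the Parikh image of the shortest prefix marking $p_i$. The inputs of the transitions in this prefix were marked strictly earlier, so we obtain a ladder. For the backward ladder, reverse $\sigma$. ∎

Conversely, a ladder yields a run from linearly many copies of $x$. We devote $2d_{p_i}$ copies to rung $i$. They may borrow from the stocks already built, and Condition 1 ensures that the loan is repaid.

**Lemma 8.** *Consider a ladder from $x$ with total $\hat u$, and an integer $m\ge2D$. Some run from $mx$ with Parikh image $\lfloor\hat u\rfloor$ ends with at least $d_p$ tokens in each place $p$ of the ladder.*

*Proof.* Let $w_i=\sum_{j\le i}2d_{p_j}u_j$. Then
$$mx+Cw_i=\Big(m-\sum_{j\le i}2d_{p_j}\Big)x+\sum_{j\le i}2d_{p_j}(x+Cu_j)\ \ge\ \sum_{j\le i}2d_{p_j}e_{p_j}.$$
By Condition 2, Lemma 5 applies. By (3), replacing $w_\ell$ with $\lfloor w_\ell\rfloor$ costs at most $d_p$ of the $2d_p$ tokens in $p$. ∎

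Finally, ladders can be found greedily.

**Lemma 9.** *Let $U\subseteq\mathbb Q^T$ be described by linear constraints, possibly with auxiliary variables. Among the ladders from $x$ with all vectors in $U$, one contains the places of all the others. Such a ladder can be computed in polynomial time.*

*Proof.* Start from the empty ladder and append a rung as long as possible. Each attempt is a linear program that depends only on the input, the candidate place and the places already chosen. If another ladder contained a place missing from the result, its first such rung could still be appended. ∎

## 5 Approximating the number of processes for REACH

We work in the net of a protocol. Say that an integer $n\ge1$ *passes* if $q_f$ occurs in a ladder from $ne_{q_{in}}$.

**Example.** Take counters $c_0,\dots,c_h$ and the edges $(q_{in},\mathtt{inc}(c_0),q)$, $(q,\mathtt{dec}(c_h),q_f)$ and $(q_f,\mathtt{inc}(c_h),q_f)$. For each $i<h$, add at $q$ a cycle labeled $\mathtt{dec}(c_i)\,\mathtt{dec}(c_i)\,\mathtt{inc}(c_{i+1})$. Then $n_\exists=n_\forall=2^h$. Under the continuous semantics, one process would suffice, because a tiny fraction of it can reach $q_f$ and use the loop there. A rung for $q_f$ cannot use this loop, so no $n<2^h$ passes.

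Passing is preserved when $n$ increases, and it is decidable in polynomial time by Lemma 9. By Lemma 7, $n_\exists$ passes when it is finite. Conversely, if $n$ passes, then $d_{q_f}\ge1$ because $q_f\ne q_{in}$. Lemma 8 with $m=6|E|$ then shows that $6|E|n$ processes can put one process in $q_f$.

Once the sequence of places is fixed, the ladder conditions form a linear program in $n$ and the $u_i$. If some number passes, then rounding $n$ up in a small solution gives a passing number of polynomial bit size. Binary search therefore finds the least passing number $n$, or shows that there is none. In the first case $n\le n_\exists$, and we return $6|E|n$.

**Theorem 10.** *For zero-test free protocols, $n_\exists$ can be approximated within ratio $6|E|$ in polynomial time.*

## 6 Approximating the number of processes for SYNCHRO

The processes that build the stocks must now finish as well. We first treat an arbitrary Petri net of size $N$ with markings $x$ and $y$, and return to protocols in Section 6.4.

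### 6.1 Short certificates

A forward ladder builds the stocks and a backward ladder removes them. Between the two, we can follow a straight line.

**Lemma 11.** *Let $\hat u$ and $\hat v$ be the totals of a ladder from $x$ and of a backward ladder from $y$. Let $m\ge2D$ be an integer and let $z\in\mathbb N^T$ satisfy $Cz=m(y-x)$ and $z\ge\hat u+\hat v$. Assume that both ladders contain every place adjacent to a transition $t$ with $z[t]>0$. Then some run from $mx$ to $my$ has Parikh image $z$.*

*Proof.* Lemma 8, applied to the net and to its reverse, gives runs $mx\to^*x'$ and $y'\to^*my$ with Parikh images $\lfloor\hat u\rfloor$ and $\lfloor\hat v\rfloor$. The vector $z'=z-\lfloor\hat u\rfloor-\lfloor\hat v\rfloor$ belongs to $\mathbb N^T$ and satisfies $x'+Cz'=y'$. Every input $p$ of a transition used by $z'$ holds at least $d_p$ tokens in both $x'$ and $y'$. Lemma 5 with $w_1=z'$ joins the two runs. ∎

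A *certificate* consists of a vector $z\in\mathbb N^T$ with $x+Cz=y$, a ladder from $x$ and a backward ladder from $y$. Both ladders must have integer vectors bounded by $z$, and must contain every place adjacent to a transition used by $z$.

If $x\to^*y$, Lemma 7 provides a certificate. Once the two sequences of places are fixed, certificates are the solutions of an integer linear program, so one of them has polynomial bit size. Conversely, every certificate satisfies $\hat u+\hat v\le4Dz$. Lemma 11 thus applies to $mz$ for all $m\ge4N$. We obtain:

**Theorem 12.** *If $x\to^*y$, there is a certificate of polynomial bit size. If there is a certificate with vector $z$, then for every $m\ge4N$ some run from $mx$ to $my$ has Parikh image $mz$. In particular, $x\to^*y$ implies $4Nx\to^*4Ny$ by a run of length at most exponential in the size of the input.*

### 6.2 A detour to lattices

Lemma 11 accepts fractional ladders, but it needs an integer vector $z$. Finding one is a question about lattices.

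A *lattice* $L$ of rank $h$ is the set of integer combinations of $h$ linearly independent vectors, here always rational. We write $\det L$ for the volume of the parallelepiped spanned by a basis, and $\lambda_1(L)$ for the least norm of a nonzero vector. The *dual* lattice $L^\vee$ consists of the vectors in the span of $L$ whose inner products with all vectors of $L$ are integers.

The problem $\gamma$-SVP asks for a nonzero vector of $L$ of norm at most $\gamma\lambda_1(L)$. The problem $\gamma$-CVP asks for a vector of $L$ whose distance to a given point is at most $\gamma$ times the least possible. The factor $\gamma$ is a function of the rank. We rely on three known results.

**Theorem 13.** *For lattices of rank $h$:*

1. *[12] One can compute in polynomial time a* reduced *basis $b_1,\dots,b_h$. Its Gram–Schmidt vectors satisfy $\|\tilde b_{i+1}\|\ge\|\tilde b_i\|/\sqrt2$, its Gram–Schmidt coefficients have absolute value at most $1/2$, and $\prod_i\|b_i\|\le2^{h^2}\det L$.*
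2. *[2] Every point in the span of $L$ is within distance $h/\lambda_1(L^\vee)$ of $L$.*
3. *[6] The problem $\gamma^2\sqrt h$-CVP has a polynomial-time Turing reduction to $\gamma$-SVP.*

### 6.3 From short vectors to runs

We follow the flatness principle of Lenstra's algorithm for integer programming [13], cutting the solution space along directions in which it is thin. We cut only when a single hyperplane is possible, so there is no branching. When no such cut is found, a polynomial dilation of the solution space contains a suitable integer point.

**Lemma 14.** *Let $\gamma\ge1$ be an integer. Given oracles for $\gamma$-SVP and $\gamma$-CVP in rank at most $N$, one can in polynomial time either establish that $x\not\to^*y$, or compute an integer $1\le m\le8\gamma^2N^3$ and the Parikh image of a run from $mx$ to $my$.*

*Proof.* Add a coordinate $0$ for the number of copies, and let $I=T\cup\{0\}$, so that $|I|\le N$. We write $z_T$ for the restriction of $z$ to $T$. Call $z\in\mathbb Z^I$ *genuine* if $z[0]=1$ and $z_T$ is the Parikh image of a run from $x$ to $y$.

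We maintain a rational subspace $V$ containing all genuine vectors, and the lattice $\Lambda=V\cap\mathbb Z^I$. Initially,
$$V=\{z\mid Cz_T=z[0]\,(y-x)\}.$$
A coordinate is *live* if it does not vanish identically on $V$. To *cut* by a linear form is to intersect $V$ with its kernel and return to Step 1.

1. Let $Z=\{z\in V\mid z\ge0,\ z[0]=1\}$. If $Z$ is empty, reject. Otherwise compute $\mu_i=\sup_{z\in Z}z[i]$ for each $i\in I$.
2. If a live transition $t$ has $\mu_t<1$, cut by $z\mapsto z[t]$.
3. Apply Lemma 9 with $U=\{u\mid u\le z_T\text{ for some }z\in Z\}$ to compute a ladder from $x$ and a backward ladder from $y$. If a live transition $t$ is adjacent to a place missing from either, cut by $z\mapsto z[t]$.
4. Let $J$ be the set of live coordinates $i$ with $\mu_i<\infty$. It contains $0$. Let $\varphi(z)=(z[i]/\mu_i)_{i\in J}$, and let $L$ be the nonzero lattice $\varphi(\Lambda)$. Call the SVP oracle on $L^\vee$. If its answer $c$ has $\|c\|<1/N$, cut by $z\mapsto\langle c,\varphi(z)\rangle$. Otherwise stop.

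*Cuts preserve genuine vectors.* For Step 2, this follows from integrality. For Step 3, it follows from Lemmas 7 and 9. In Step 4, a genuine $z$ has $\varphi(z)\in L\cap[0,1]^J$. Thus $\langle c,\varphi(z)\rangle$ is an integer of absolute value at most $\|c\|\sqrt N<1$, and it is zero. Rejection therefore implies $x\not\to^*y$.

*The time is polynomial.* Every cutting form $f$ is nonzero on $V$, so there are at most $N$ cuts. It remains to control bit sizes. Each $f$ is integer-valued on $\Lambda$ and has norm at most $1$; in Step 4 this uses $\mu_i\ge1$. Extend a basis of $\Lambda\cap\ker f$ by a vector $b$ to a basis of $\Lambda$. Since $|f(b)|\ge1$, the distance from $b$ to $V\cap\ker f$ is at least $1$. Hence $\det(\Lambda\cap\ker f)\le\det\Lambda$.

The determinant thus never exceeds its initial value, which is at most exponential in the size of the input. We reduce the basis after each cut. Its vectors are nonzero integer vectors, so Theorem 13(1) bounds their bit size by a fixed polynomial.

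*Stopping yields a run.* When we stop, $\lambda_1(L^\vee)\ge1/(\gamma N)$. By Theorem 13(2), the CVP oracle finds a point of $L$ within distance $\Delta=\gamma^2N^2$ of any rational point in the span of $L$.

For each rung $(p,u)$ of either ladder, compute $z^u\in Z$ with $u\le z^u_T$. Let $g$ be the sum of the vectors $2d_pz^u$ over all these rungs. Then $g_T\ge\hat u+\hat v$ and $g[0]\le4N$. For each $i\in J$, compute $z^i\in Z$ with $z^i[i]=\mu_i$, and set
$$\zeta=g+(\Delta+2N)\sum_{i\in J}z^i\ \in V.$$
Using the oracle and then solving a linear system over $\mathbb Z$, find $z\in\Lambda$ with $\|\varphi(z)-\varphi(\zeta)\|\le\Delta$. For all $i\in J$,
$$z[i]\ \ge\ \zeta[i]-\Delta\mu_i\ \ge\ g[i]+2N\mu_i .$$
Since $\mu_0=1$, the integer $m=z[0]$ satisfies
$$2N\le m\le4N+(\Delta+2N)N+\Delta\le8\gamma^2N^3 .$$

For each $t$ with $\mu_t=\infty$, linear programming gives a rational recession direction $r\in V$ with $r\ge0$, $r[0]=0$ and $r[t]>0$. Scale it into $\Lambda$ and add to $z$ a multiple large enough that $z[t]\ge g[t]$. This does not change $m$. On coordinates that are not live, $z$ and $g$ both vanish.

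We now have $z\ge g$. Moreover $z_T$ uses only live transitions, whose adjacent places lie in both ladders by Step 3. Lemma 11 gives a run from $mx$ to $my$ with Parikh image $z_T$. ∎

A nondeterministic machine can replace the SVP oracle by guessing a nonzero $c\in L^\vee$ of norm less than $1/N$. Such a vector has polynomial bit size, and every such guess gives a valid cut. A sequence of cuts ending in rejection is therefore a short proof that $x\not\to^*y$. By Lemma 14 with $\gamma=1$, such a sequence exists whenever no $1\le m\le8N^3$ satisfies $mx\to^*my$. Together with Theorem 12, this gives:

**Theorem 15.** *For Petri nets with unary weights, consider the promise problem whose positive instances satisfy $x\to^*y$ and whose negative instances satisfy $mx\not\to^*my$ for all $1\le m\le K$. It is in NP for $K=4N$, and in NP ∩ coNP for $K=8N^3$.*

### 6.4 From runs to short vectors

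We now show that lattice reduction cannot be avoided. In the protocol below, the processes jointly choose a lattice vector, and each contributes an allowance $R$ towards its coordinates. A small synchronizing network then gives a short vector. To exclude the zero vector, we use the coset technique of [9], with a prime modulus as in [15].

**Lemma 16.** *Assume that $n_\forall$ can be approximated within a polynomial ratio in polynomial time. Then $\lambda_1$ can be estimated in polynomial time within a factor polynomial in the rank. If the algorithm also returns edge counts, then $\gamma$-SVP is solvable in polynomial time for some polynomial $\gamma$.*

*Proof.* We first make the bit size of the lattice polynomial in its rank. Compute a reduced basis, and let $h$ be the last index with $\|\tilde b_h\|\le\|b_1\|$. A lattice vector involving a later basis vector is longer than $b_1$, so we discard those basis vectors.

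In the orthonormal Gram–Schmidt frame, scaled so that $\|b_1\|=1$, the remaining basis is a triangular matrix. Its entries are bounded by $2^h$ and its diagonal entries are at least $2^{-h}$. Its least singular value is thus at least $2^{-O(h^2)}$. Scale it by $2^{O(h^2)}$ so that this value is at least $2h$, and replace each entry by an integer within distance $1$. This last operation changes the norm of each linear combination of the columns by a factor between $1/2$ and $3/2$.

Losing a factor $3$, we may therefore assume that the basis is an integer $h\times h$ matrix $B$ with $\|B\alpha\|\ge\|\alpha\|$ for all $\alpha$, whose columns $b_1,\dots,b_h$ have norm at most an integer $H=2^{O(h^2)}$. In particular $1\le\lambda_1\le H$, and the coefficients of a shortest vector are bounded by $H$.

*The protocols.* Let $\pi$ be a prime, chosen below, and let $M=3\pi hH^2$. We build one protocol for each triple $(i,j,R)$, where $1\le i\le h$, $1\le j<\pi$, and $R\le2H$ is a power of two.

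The protocol has a central state $q$, and a *register* $(l,\epsilon)$ for each $1\le l\le h$ and $\epsilon=\pm1$. A register consists of counters $c_0,\dots,c_\beta$, with $\beta=O(h^2+\log\pi)$, and its value is $\sum_a2^ac_a$. Cycles at $q$ exchange one unit of $c_{a+1}$ for two units of $c_a$, and conversely. A path can add or subtract a constant by following its binary digits. The remaining edges form:

- a path from $q_{in}$ to $q$ that adds $M+R+\epsilon j\,b_i[l]$ to each register $(l,\epsilon)$;
- for each $b\in\{\pm\pi b_i\}\cup\{\pm b_a\mid a\ne i\}$, a cycle at $q$ that adds $\epsilon\, b[l]$ to each register $(l,\epsilon)$;
- a path from $q$ to $q_f$ that subtracts $M$ from each register.

All paths and cycles have disjoint interiors. The size is $O(h^2\beta)$, so we can choose $\pi$ polynomial in $h$ and larger than the approximation ratio on all these protocols.

*Some triple has $n_\forall=1$ and $R<2\lambda_1$.* Let $v=B\alpha$ be a shortest nonzero vector. Some $\alpha[i]$ is not divisible by $\pi$, since otherwise $v/\pi$ would be a shorter one. Let $j=\alpha[i]\bmod\pi$, and let $R$ be the least power of two with $R\ge\lambda_1$.

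A single process uses the cycles to go from $jb_i$ to $v$, changing each coefficient monotonically. All intermediate vectors have coordinates bounded by $2\pi H+hH^2\le M$, so the registers remain nonnegative. Before each cycle and before the final path, the process uses exchanges to prepare the digits that it must subtract. When the vector $v$ is reached, register $(l,\epsilon)$ holds $M+R+\epsilon v[l]\ge M$. The process can therefore reach $q_f$.

*For every triple, synchronization of $n<\pi$ processes gives a short vector.* Each process takes the initial path, some complete cycles, and the final path. Register $(l,\epsilon)$ thus ends with value $nR+\epsilon v[l]$, where
$$v=(nj+\pi\eta_i)\,b_i+\sum_{a\ne i}\eta_ab_a$$
and the integers $\eta_a$ can be read from the edge counts. The final values are nonnegative, so $\|v\|\le\sqrt h\,\pi R$. Since $\pi$ does not divide $nj$, we have $v\ne0$.

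Run the algorithm on all triples, of which there are polynomially many. Among those for which it returns fewer than $\pi$ processes, take one with least $R$. Then $R/2<\lambda_1\le\sqrt h\,\pi R$. The edge counts, if available, give a nonzero vector of norm at most $2\sqrt h\,\pi\lambda_1$. ∎

### 6.5 Result

It remains to apply Sections 6.1 and 6.3 to protocols. Adding a process may destroy synchronization, so we let the net choose the number of processes.

Extend the net of $\mathtt{Pr}$ with places $\mathit{spare}$ and $\mathit{done}$. Add transitions moving a token from $\mathit{spare}$ to $q_{in}$, from $\mathit{spare}$ to $\mathit{done}$, and from $q_f$ to $\mathit{done}$. For each counter, add a transition discarding one token. The resulting net has size $N=O(S)$. Set
$$x_n=e_{q_{in}}+(n-1)\,e_{\mathit{spare}},\qquad y_n=n\,e_{\mathit{done}}.$$

If $n_\forall\le n$, then $x_n\to^*y_n$. Conversely, take a run from $mx_n$ to $my_n$ with $m\ge1$. Move the transitions leaving $\mathit{spare}$ to the beginning and the other new transitions to the end. The middle part is a synchronizing run with between $m$ and $mn$ processes. Its number of processes and its edge counts can be read from the Parikh image.

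We also need that a finite $n_\forall$ has polynomial bit size. This follows from [1], and also from Theorem 12 as follows. Take a certificate for $ne_{q_{in}}\to^*ne_{\mathit{done}}$ and fix its sequences of places. Its conditions, with $n\ge1$ as an additional unknown, are linear and are preserved under multiplication by positive integers. A small rational solution, with denominators cleared, is then a certificate for some $n$ of polynomial bit size. Hence $n_\forall\le4Nn$.

Suppose now that $\gamma$-SVP is solvable in polynomial time for some polynomial $\gamma$. By Theorem 13(3), both oracles of Lemma 14 can be implemented in polynomial time with a polynomial factor. Apply that lemma to $(x_n,y_n)$ for $n=1,2,4,\dots$, until a run is found or a value exceeding the bound above has been tried. If $n_\forall=\infty$, all attempts reject. Otherwise the first success has $n<2n_\forall$ and gives a polynomial ratio, with edge counts.

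Combining this with Theorem 15 and Lemma 16 gives our last result.

**Theorem 17.** *For zero-test free protocols of size $S$:*

1. *Given $n$ in binary, the promise problem of distinguishing $n_\forall\le n$ from $n_\forall>rn$ is in NP for some $r=O(S)$, and in NP ∩ coNP for some $r=O(S^3)$.*
2. *The number $n_\forall$ can be approximated in polynomial time within some polynomial ratio, with edge counts, if and only if $\gamma$-SVP is solvable in polynomial time for some polynomial $\gamma$.*

**Remark.** We do not know whether constant ratios of at least $2$ are EXPSPACE-hard, nor whether $n_\exists$ admits a polynomial-time approximation within ratio $S^{1-\varepsilon}$ for some $\varepsilon>0$.
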